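# The price of parametric help in additive regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric help lowers the integrated asymptotic bias of smooth backfitting at a fixed regression function without changing its asymptotic variance. We determine what bias removal costs at other functions. We assume Gaussian errors, a design density bounded away from zero and infinity with continuous marginals, and components whose second derivatives are bounded by $L$. At an interior point, a correction that keeps the stochastic term of smooth backfitting adds at least its own size to the worst-case bias. Among all estimators with a given asymptotic variance, removing the bias at every twice continuously differentiable function multiplies the least worst-case bias by exactly $\kappa^5\approx1.29$. In the sup norm, with errors measured in probability, an estimator with worst-case constant $R$ has constant at least $(\Omega(m)-R)_+$ at $m$, where $\Omega$ is an explicit functional of the second derivatives. One estimator attains this bound simultaneously on any given family with equicontinuous second derivatives. For uniform marginals, a minimax estimator can reduce its error on a family with one nonlinear helper per coordinate to $\kappa-1\approx5.2\%$ of the minimax error, and no further. The attaining estimators use the noise level, $L$ and the marginal densities.

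*Keywords:* Additive model; bias reduction; Fuller's problem; parametric help; sup-norm risk; superefficiency

## 1. Introduction

We study the limits of bias reduction in the model

$$
Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=m_0+m_1(x_1)+\cdots+m_d(x_d),\qquad \mathbf x\in[0,1]^d. \tag{1.1}
$$

A standard estimator of $m$ is local linear smooth backfitting (SBF), due to Mammen, Linton and Nielsen (1999). Hong, Lee and Park (2023), henceforth HLP, modify it by *parametric help*, which originates in the univariate work of Lee et al. (2020). They subtract a fitted function $\hat{\boldsymbol\theta}^\top\mathbf g(\mathbf x)=\sum_j\hat\theta_jg_j(x_j)$ from the responses, apply SBF, and add the function back. At each fixed $m$, the asymptotic variance is unchanged and the integrated squared asymptotic bias does not increase. The leading bias vanishes when $m=\boldsymbol\theta^\top\mathbf g$.

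At a fixed $m$ there is no limit to such improvements, since a fourth-order kernel removes the leading bias altogether. This is a form of superefficiency (Brown, Low and Zhao, 1997). The question is how much can be gained at $m$ for a given performance over the class $\mathcal F$ of additive functions with $|m_j''|\le L$. We answer it for pointwise and for uniform estimation, under the Gaussian and design conditions (C1) and (C2) below.

The main idea is that a function of curvature $\lambda L$ can be perturbed within $\mathcal F$ only asymmetrically. The height of an undetectable perturbation is governed by a modulus $\omega(\lambda)$, which we find in closed form. It is largest near $\lambda=1/2$, not at the centre of the class, and

$$
\kappa:=\max_\lambda\omega(\lambda)/\omega(0)\approx1.052.
$$

For estimation at an interior point, we show that parametric help multiplies the worst-case bias of SBF by a factor whose supremum over points is at least 2 (Corollary 1). This price is not necessary, but a smaller one is. At a given variance, complete bias removal costs exactly the factor $\kappa^5$ over the least worst-case bias, whatever the method (Theorem 2).

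Our main result concerns the sup norm and places no condition on the estimator. If its worst-case error constant is at most $R$, then its error constant at $m$ is at least $(\Omega(m)-R)_+$, with $\Omega$ defined in (4.1). For every feasible $R$, a single estimator attains this profile on any prescribed family with equicontinuous second derivatives (Theorems 3 and 4). With uniform marginals, one nonlinear helper per coordinate already costs as much as any larger such family (Corollary 2).

We remark that the use of a modulus to trade bias against variance is due to Low (1995). Cai and Low (2004) and Armstrong and Kolesár (2018) developed moduli between two classes, or between a class and one function. Theorem 2 follows their principle. What it adds is the evaluation of the modulus away from the centre and the resulting optimal bias-free estimator for (1.1). Armstrong and Kolesár (2020) computed the efficiency of particular higher-order local polynomial estimators over Hölder classes. Derumigny and Schmidt-Hieber (2023) give general bias–variance bounds, and Cai and Low (2005) give the cost of superefficiency at the level of rates.

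We also remark that exact univariate sup-norm constants are due to Korostelev (1993) and Donoho (1994), and to Gaïffas (2007) for random designs. Lepski and Tsybakov (2000) found the corresponding constant for testing. For bounded second derivatives, these results involve only $\omega(0)$, which comes from the problem of Fuller (1961); see Zhao (1997) and Leonov (1997). To our knowledge, the optimal error profile and the constant $\kappa$ are new even for $d=1$.

Section 2 introduces the modulus and some linear estimators. Sections 3 and 4 treat pointwise and uniform estimation. Section 5 gives numerical values, and Section 6 discusses the scope of the results. Proofs are in the Appendix.

## 2. Curvature modulus and linear estimators

We observe $n$ independent copies of $(\mathbf X,Y)$, with $d$ fixed, and assume the following throughout.

- (C1) $\varepsilon\sim N(0,\sigma^2)$ is independent of $\mathbf X$.
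- (C2) The density $p$ of $\mathbf X$ is bounded away from zero and infinity on $[0,1]^d$, and its marginals $p_j$ are continuous on $[0,1]$.

We identify the components by $\int_0^1m_j=0$. Let $\mathcal F$ be the class of additive $m$ for which each $m_j'$ is Lipschitz with constant $L$. Let $\mathcal F_c$ be its subclass with continuous $m_j''$. Our lower bounds hold even if $\sigma$, $L$ and $p$ are known. Our estimators use $\sigma$, $L$ and the $p_j$.

### 2.1. The modulus

For $|\lambda|\le1$, define

$$
\omega(\lambda):=\sup\{f(0):\ \|f\|_2\le1,\ |\lambda+f''|\le1\text{ a.e.}\}, \tag{2.1}
$$

where $f:\mathbb R\to\mathbb R$ has a Lipschitz derivative. The function

$$
H(z):=\frac{9z}{(1-z)^3(2+z)}
$$

increases from $0$ to $\infty$ on $(0,1)$. Hence the equations

$$
H(z)H(\zeta)=1,\qquad \frac{1+\lambda}{1-\lambda}=H(z)\,\frac{8+z^3}{8+\zeta^3} \tag{2.2}
$$

determine $\zeta\in(0,1)$ from $z$, and define an increasing bijection $z\mapsto\lambda$ from $(0,1)$ onto $(-1,1)$.

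**Proposition 1.** *The function $\omega$ is concave and continuous on $[-1,1]$, with $\omega(\pm1)=0$. For $|\lambda|<1$,*

$$
\omega(\lambda)^5=\frac{225}{8}\,(1+\lambda)\,\frac{(1-z^3)^3}{(8+20z^3-z^6)^2}. \tag{2.3}
$$

*In this case the supremum in (2.1) is attained by an even, compactly supported quadratic spline $f_\lambda$ with $\|f_\lambda\|_2=1$, $\int f_\lambda>0$, and $f_\lambda''=-(1+\lambda)$ near zero.*

The spline has infinitely many knots. This phenomenon is well known in control theory (Zelikin and Borisov, 1994). We verify the solution directly because we need (2.3) and the dual kernels.

For an even, compactly supported kernel $K$ with $\int K=1$, put $y_K(t):=\int_{|t|}^\infty(s-|t|)K(s)\,ds$. Taylor's formula gives

$$
\int KF=F(0)+\int y_KF''. \tag{2.4}
$$

In particular, $\int y_K=\mu_2(K)/2$, where $\mu_2(K):=\int t^2K(t)\,dt$. For $|\mu|<1$, let $K_\mu:=f_\mu/\int f_\mu$ and $y_\mu:=y_{K_\mu}$, and define

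$$
\ell_\mu(\lambda):=\|K_\mu\|_2+\|y_\mu\|_1+\lambda\int y_\mu .
$$

**Proposition 2.** *(i) $\ell_\mu\ge\omega$ on $[-1,1]$, $\ell_\mu(\mu)=\omega(\mu)$, and $\|K_\mu\|_2=4\omega(\mu)/5$.*

*(ii) There is a maximizer $\lambda_*\in(-1,1)$ of $\omega$ with $\int y_{\lambda_*}=0$.*

*(iii) For every $\eta>0$ there is a finite set $\Lambda\subset(-1,1)$, containing $0$, such that $\min_{\mu\in\Lambda}\ell_\mu\le\omega+\eta$ on $[-1,1]$.*

Thus $K_{\lambda_*}$ has vanishing second moment, and $\kappa=\omega(\lambda_*)/\omega(0)$.

### 2.2. Linear estimators of the components

By Donsker's theorem for rectangles, there are events $E_n$, determined by the covariates and with $P(E_n)\to1$, on which the empirical and true probabilities of every rectangle differ by at most $n^{-1/2}\log n$.

Fix a compact interval $I$ and $c>0$. Consider bandwidths $h\in[cn^{-1/5},n^{-1/6}]$ and points $u\in[0,1]$ with $u+hI\subset[0,1]$. On $E_n$, integration by parts gives

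$$
\frac1{nh}\sum_{i=1}^n\varphi\Big(\frac{X_{ij}-u}{h}\Big)=p_j(u)\int\varphi+o(1). \tag{2.5}
$$

This holds uniformly in $u$, $h$, and functions $\varphi$ supported in $I$ with uniformly bounded variation. Also on $E_n$,

$$
\text{a rectangle in two coordinates of area }a\gtrsim n^{-9/20}\text{ contains }O(na)\text{ observations.} \tag{2.6}
$$

The next proposition uses the two-stage idea of Horowitz and Mammen (2004). We may shrink $E_n$, keeping $P(E_n)\to1$, so that it holds.

**Proposition 3.** *Let $K$ have bounded variation and support in $I$, with $\int K=1$ and $\int tK(t)\,dt=0$. There are estimators $\check m_0$ and $\hat m_j(u;K,h)$, linear in the responses, with the following conditional moments given the covariates. The statements hold on $E_n$, uniformly in $m\in\mathcal F$, $u$ and $h$.*

*(i) $\check m_0-m_0$ has mean and standard deviation $O(n^{-1/2})$.*

*(ii) $\hat m_j(u;K,h)$ has mean $\int K(t)m_j(u+ht)\,dt+o(h^2)$ and variance $\{1+o(1)\}\sigma^2\|K\|_2^2/\{nhp_j(u)\}$.*

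*(iii) For bandwidths of order $n^{-1/5}$, estimators of different components have covariance $o(n^{-4/5})$.*

## 3. The price of help at a point

Fix $\mathbf x\in(0,1)^d$. For a sequence $T=(T_n)$ of estimators of $m(\mathbf x)$, define the worst-case bias through medians, so that no moments are needed:

$$
B(T):=\inf\Big\{B\ge0:\ \limsup_n\sup_{m\in\mathcal F}P_m\big(\pm n^{2/5}\{T_n-m(\mathbf x)\}>B\big)\le\tfrac12\ \text{ for both signs}\Big\}.
$$

### 3.1. Corrections of smooth backfitting

Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. Put $h=\tau n^{-1/5}$ and $K_h=h^{-1}K(\cdot/h)$. The asymptotic bias of SBF, and its largest value on $\mathcal F_c$, are

$$
b_K(m):=\tfrac12\tau^2\mu_2(K)\sum_jm_j''(x_j),\qquad B_K:=\tfrac12\tau^2\mu_2(K)\,dL .
$$

**Theorem 1.** *Suppose that, for some constant $\Delta$ and at one $m\in\mathcal F_c$ with $\max_j|m_j''(x_j)|<L$,*

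$$
T_n-m(\mathbf x)=\sum_{j=1}^d\sum_{i=1}^n\frac{K_h(X_{ij}-x_j)}{np_j(x_j)}\{Y_i-m(\mathbf X_i)\}+n^{-2/5}\{b_K(m)-\Delta\}+o_p(n^{-2/5}). \tag{3.1}
$$

*Then $B(T)\ge B_K+|\Delta|$.*

The source of the correction $\Delta$ is immaterial. It may come from a helper family of any size or from a pilot estimate of $m_j''$.

To apply the theorem to the estimator of HLP, assume in addition that the bivariate marginal densities are continuous, that $g_j\in C^2[0,1]$, and that the matrix with entries $\mathrm E\,g_j''(X_j)g_k''(X_k)$ is invertible. By their Proposition 2 and Theorems 1 and 3, the error of their estimator is the sum of the marginal local linear smoothers of the errors, plus $n^{-2/5}\{b_K(m)-b_K(\boldsymbol\theta_0^\top\mathbf g)\}+o_p(n^{-2/5})$. Here $\boldsymbol\theta_0$ minimizes $\mathrm E\{\sum_j(m_j''-\theta_jg_j'')(X_j)\}^2$. At an interior point this is (3.1) with $\Delta=b_K(\boldsymbol\theta_0^\top\mathbf g)$.

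If $m=\boldsymbol\theta^\top\mathbf g$, then $\boldsymbol\theta_0=\boldsymbol\theta$. Letting $\theta_j$ approach $L\,\mathrm{sign}(g_j''(x_j))/\|g_j''\|_\infty$ from within the class gives the following corollary.

**Corollary 1.** *Under these additional assumptions, the estimator $T^{\rm PH}$ of HLP satisfies*

$$
B(T^{\rm PH})\ge B_K\Big(1+\frac1d\sum_{j=1}^d\frac{|g_j''(x_j)|}{\|g_j''\|_\infty}\Big).
$$

For every such $\mathbf g$, the factor in parentheses has supremum 2 over $\mathbf x\in(0,1)^d$. This is a statistical counterpart of the identity $\|\mathrm{Id}-P\|=1+\|P\|$ for compact operators on $C[0,1]$ (Daugavet, 1963).

### 3.2. Arbitrary estimators

For $v>0$ and $\boldsymbol\lambda\in[-1,1]^d$, define

$$
\mathcal B_v(\boldsymbol\lambda):=\frac{4^4L\sigma^4}{5^5v^2}\Big(\sum_{j=1}^dp_j(x_j)^{-2/3}\,\omega(\lambda_j)^{5/3}\Big)^3 .
$$

**Theorem 2.** *(i) Suppose that $n^{2/5}\{T_n-m(\mathbf x)\}$ converges in law to $N(b,v)$ at one $m\in\mathcal F_c$. With $\lambda_j=m_j''(x_j)/L$,*

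$$
B(T)+|b|\ge\max\{\mathcal B_v(\boldsymbol\lambda),\mathcal B_v(-\boldsymbol\lambda)\}.
$$

*(ii) There is a linear estimator with limit law $N(0,v)$ at $m=0$ and worst-case bias $\mathcal B_v(\mathbf 0)$.*

*(iii) There is a linear estimator with limit law $N(0,v)$ at every $m\in\mathcal F_c$ and worst-case bias $\kappa^5\mathcal B_v(\mathbf 0)$.*

By (i), the values in (ii) and (iii) are the smallest possible. The bound $\kappa^5\mathcal B_v(\mathbf 0)$ already applies if the limit law is $N(0,v)$ at a single $m$ with $m_j''(x_j)=\lambda_*L$ for all $j$. The helper family $\{\boldsymbol\theta^\top\mathbf g\}\cap\mathcal F$ contains such an $m$ whenever $|g_j''(x_j)|\ge\lambda_*\|g_j''\|_\infty>0$ for all $j$.

## 4. The price of help in the sup norm

Put $\psi_n:=(\log n/n)^{2/5}$. For an estimator $\hat m$ and $\mathcal A\subset\mathcal F$, define the error constant

$$
\mathcal R(\hat m,\mathcal A):=\inf\Big\{r:\ \sup_{m\in\mathcal A}P_m(\|\hat m-m\|_\infty>r\psi_n)\to0\Big\},
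$$

and write $\mathcal R(\hat m,m)$ when $\mathcal A=\{m\}$. For $m\in\mathcal F_c$, let

$$
\Omega(m):=\max_{\pm}\sum_{j=1}^d\max_{u\in[0,1]}c_j(u)\,\omega\Big(\pm\frac{m_j''(u)}{L}\Big),\qquad c_j(u):=L^{1/5}\Big(\frac{2\sigma^2}{5p_j(u)}\Big)^{2/5}. \tag{4.1}
$$

The same sign is used in all $d$ terms. Put $R_0:=\Omega(0)$, and note that $\Omega(m)\le\kappa R_0$.

### 4.1. The optimal error profile

**Theorem 3.** *Every estimator satisfies $\mathcal R(\hat m,\mathcal F)\ge R_0$, and*

$$
\mathcal R(\hat m,\mathcal F)+\mathcal R(\hat m,m)\ge\Omega(m)\quad\text{for all }m\in\mathcal F_c .
$$

**Theorem 4.** *Let $R\ge R_0$.*

*(i) For every $\eta>0$ there is an additive estimator with $\mathcal R(\hat m,\mathcal F)\le R+\eta$ and $\mathcal R(\hat m,m)\le(\Omega(m)-R)_++\eta$ for all $m\in\mathcal F_c$.*

*(ii) Let $\mathcal G\subset\mathcal F_c$ be a family whose second derivatives are equicontinuous. There is an additive estimator with $\mathcal R(\hat m,\mathcal F)\le R$ and*

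$$
\mathcal R(\hat m,m)=(\Omega(m)-R)_+\quad\text{for all }m\in\mathcal G .
$$

Thus $R_0$ is the minimax constant, and we call $\hat m$ minimax if $\mathcal R(\hat m,\mathcal F)=R_0$. The theorems also show that, once $R$ is fixed, there is no conflict between doing well at different members of $\mathcal G$.

The estimator starts from an oversmoothed pilot and tests it against the data with the kernels $K_\mu$. If the test accepts, the remaining uncertainty about $m$ is an asymmetric band whose shape depends on the estimated curvature. The pilot is then shifted just enough to lie within $R\psi_n$ of both edges. This deliberate bias accounts for the term $(\Omega(m)-R)_+$.

### 4.2. Consequences for helper families

**Corollary 2.** *Suppose that $p_j\equiv1$ and that $g_j\in C^2[0,1]$ is nonlinear, for every $j$. Let $\mathcal G=\{\boldsymbol\theta^\top\mathbf g:\boldsymbol\theta\in\mathbb R^d\}\cap\mathcal F$ and $r\ge0$. An estimator with $\mathcal R(\hat m,\mathcal F)\le R$ and $\mathcal R(\hat m,m)\le r$ for all $m\in\mathcal G$ exists if and only if*

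$$
R\ge R_0\quad\text{and}\quad R+r\ge\kappa R_0 .
$$

*The same holds for every larger subfamily of $\mathcal F_c$ with equicontinuous second derivatives.*

Indeed, let $u_j$ maximize $|g_j''|$ and take $\theta_j=\lambda_*L/g_j''(u_j)$. Then $\boldsymbol\theta^\top\mathbf g\in\mathcal G$ and $\Omega(\boldsymbol\theta^\top\mathbf g)=\kappa R_0$, so the corollary follows from Theorems 3 and 4.

**Remark 1.** Let $d=1$ and $p\equiv1$, and let $\lambda_1\approx0.79$ be the positive solution of $\omega(\lambda_1)=\omega(0)$. A minimax estimator can have error $o_p(\psi_n)$ at $m\in\mathcal F_c$ if and only if $m$ is linear or $|m''|\ge\lambda_1L$ everywhere. Moderately curved functions are the ones at which help has a price.

**Remark 2.** Components can pay for one another. Let $d=2$ and $p_j\equiv1$, and take $m=\lambda_*L(x_1^2+x_2^2)/2$. Then $\Omega(m)=\kappa R_0$. For $m=\lambda_*L(x_1^2-x_2^2)/2$, however, concavity gives $\omega(\lambda_*)+\omega(-\lambda_*)\le2\omega(0)$, so $\Omega(m)\le R_0$. Help is free at this sum, although each summand carries the full price in the univariate model.

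## 5. Numerical values

Table 1 evaluates (2.2) and (2.3). The value at the centre is $\omega(0)\approx0.8440$.

**Table 1.** Values of the modulus.

| $z$ | $\zeta$ | $\lambda$ | $\omega(\lambda)/\omega(0)$ | $\{\omega(\lambda)/\omega(0)\}^5$ |
|---|---|---|---|---|
| 0.06358 | 0.2800 | −0.4961 | 0.87604 | 0.5160 |
| 0.14773 | 0.1477 | 0 | 1 | 1 |
| 0.27 | 0.0677 | 0.4679 | 1.05210 | 1.2891 |
| 0.28 | 0.0636 | 0.4961 | 1.05238 | 1.2908 |
| 0.29 | 0.0597 | 0.5231 | 1.05216 | 1.2894 |
| 0.43 | 0.0243 | 0.7935 | 1.00002 | 1.0001 |

A concave function lies below its extended secants. The rows with $z=0.27,0.28,0.29$ therefore give

$$
0.46<\lambda_*<0.53,\qquad 1.0523<\kappa<1.0527,\qquad 1.290<\kappa^5<1.293 .
$$

For a comparison with SBF, take uniform marginals and the Epanechnikov kernel. Then $v=3d\sigma^2/(5\tau)$ and $B_K=d\tau^2L/10\approx1.026\,\mathcal B_v(\mathbf 0)$. At this variance, the estimator of Theorem 2(iii) removes the bias at every $m\in\mathcal F_c$ and has worst-case bias about $1.26B_K$. The estimator of HLP has worst-case bias at least $(2-\epsilon)B_K$ at suitable points, for every $\epsilon>0$.

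## 6. Concluding remarks

Our results do not contradict the integrated bias improvement of HLP. That improvement comes from an orthogonal projection, which cannot increase an $L^2$ norm. Our bounds concern pointwise and uniform accuracy.

Theorem 2(i) is shown to be sharp in the cases (ii) and (iii), not for every pair $(m,b)$. We have not shown that $\eta=0$ is possible in Theorem 4(i) for all of $\mathcal F_c$ at once. We have also not treated non-Gaussian errors or adaptation to unknown $L$.

## Appendix A: Proofs of theorems in Section 3

Both lower bounds use the same perturbation. Given $m\in\mathcal F_c$, $\epsilon\in(0,1)$ and $\tau_j>0$, put $\lambda_j=m_j''(x_j)/L$, $h_j=\tau_jn^{-1/5}$ and

$$
\phi_n(\mathbf u):=(1-\epsilon)L\sum_jh_j^2f_{\lambda_j}\Big(\frac{u_j-x_j}{h_j}\Big),\qquad m^{(n)}:=m+\phi_n .
$$

Coordinates with $|\lambda_j|=1$ are omitted from this and the related sums. On the support of the $j$th term, the perturbed second derivative divided by $L$ is

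$$
\epsilon\lambda_j+(1-\epsilon)(\lambda_j+f_{\lambda_j}'')+o(1). \tag{A.1}
$$

Hence $m^{(n)}\in\mathcal F$ for large $n$. By (2.5) and (2.6),

$$
\sigma^{-2}\sum_i\phi_n(\mathbf X_i)^2\to q^2:=(1-\epsilon)^2L^2\sigma^{-2}\sum_j\tau_j^5p_j(x_j)
$$

in probability. The log-likelihood ratio of $m^{(n)}$ to $m$ therefore converges to $N(-q^2/2,q^2)$ under $P_m$, and the two sequences of laws are contiguous.

### A.1. Proof of Theorem 1

Choose the $\tau_j$ so large that the second derivative of the $j$th term of $\phi_n$ equals $-(1-\epsilon)L(1+\lambda_j)$ on $[x_j-h,x_j+h]$. By contiguity, (3.1) remains valid under $P_{m^{(n)}}$. Under this law, $Y_i-m(\mathbf X_i)=\varepsilon_i+\phi_n(\mathbf X_i)$.

The errors contribute a nondegenerate centred normal limit to the double sum in (3.1). By (2.5) and (2.6), the contribution of $\phi_n$ is

$$
\phi_n(\mathbf x)-\tfrac12(1-\epsilon)Lh^2\mu_2(K)\sum_j(1+\lambda_j)+o_p(n^{-2/5}).
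$$

Thus $n^{2/5}\{T_n-m^{(n)}(\mathbf x)\}$ has a normal limit with mean

$$
\tfrac12\tau^2\mu_2(K)L\sum_j\{\lambda_j-(1-\epsilon)(1+\lambda_j)\}-\Delta .
$$

This tends to $-B_K-\Delta$ as $\epsilon\to0$, so $B(T)\ge B_K+\Delta$. Changing the signs of the responses, the estimator and $m$ gives $B(T)\ge B_K-\Delta$. ∎

### A.2. Proof of Theorem 2

For (i), let $A_n=\{n^{2/5}(T_n-m(\mathbf x))>t\}$ with $t>b+q\sqrt v$. Then $P_m(A_n)\to1-\Phi((t-b)/\sqrt v)$. The Neyman–Pearson lemma and the limit of the log-likelihood ratio give

$$
\limsup_nP_{m^{(n)}}(A_n)\le1-\Phi\big((t-b)/\sqrt v-q\big)<\tfrac12 .
$$

Outside $A_n$ we have $n^{2/5}\{m^{(n)}(\mathbf x)-T_n\}\ge(1-\epsilon)L\sum_j\tau_j^2\omega(\lambda_j)-t$. Letting $t\downarrow b+q\sqrt v$ and $\epsilon\to0$, we obtain

$$
B(T)+b\ge L\sum_j\tau_j^2\omega(\lambda_j)-\frac{L\sqrt v}{\sigma}\Big(\sum_j\tau_j^5p_j(x_j)\Big)^{1/2}.
$$

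Let $S=\sum_jp_j(x_j)^{-2/3}\omega(\lambda_j)^{5/3}$, which we may assume is positive. Take

$$
\tau_j=\tau\{\omega(\lambda_j)/p_j(x_j)\}^{1/3},\qquad \tau=16\sigma^2S/(25v).
$$

The right side is then $L\tau^2S/5=\mathcal B_v(\boldsymbol\lambda)$. Changing signs gives $B(T)-b\ge\mathcal B_v(-\boldsymbol\lambda)$.

For (ii) and (iii), take $\mu=0$ and $\mu=\lambda_*$, respectively. In both cases $\mu\int y_\mu=0$, so Proposition 2(i) gives $\|y_\mu\|_1=\omega(\mu)/5$. Put $S_0=\sum_jp_j(x_j)^{-2/3}$ and

$$
T_n=\check m_0+\sum_j\hat m_j(x_j;K_\mu,h_j),\qquad h_j=\tau p_j(x_j)^{-1/3}n^{-1/5},\qquad \tau=\frac{16\sigma^2\omega(\mu)^2S_0}{25v}.
$$

By Proposition 3 and (2.4), on $E_n$ the variable $n^{2/5}\{T_n-m(\mathbf x)\}$ is conditionally normal with variance $v+o(1)$ and mean

$$
\tau^2\sum_jp_j(x_j)^{-2/3}\int y_\mu(t)\,m_j''(x_j+h_jt)\,dt+o(1),
$$

uniformly on $\mathcal F$. Up to $o(1)$, this mean is at most $L\tau^2S_0\omega(\mu)/5=\mathcal B_v(\mu,\ldots,\mu)$ in absolute value. It tends to zero at $m=0$. When $\mu=\lambda_*$ it tends to zero at every $m\in\mathcal F_c$, because $\int y_{\lambda_*}=0$. Part (i) shows that the resulting upper bounds on $B(T)$ are equalities. ∎

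## Appendix B: Proofs of theorems in Section 4

Define $h_j(u)$ by $Lh_j(u)^2=\psi_nc_j(u)$. Then $h_j(u)\asymp(\log n/n)^{1/5}$ and

$$
nL^2h_j(u)^5p_j(u)/\sigma^2=\tfrac25\log n. \tag{B.1}
$$

### B.1. Proof of Theorem 3

*Step 1: reduction to independent observations.* Fix $m\in\mathcal F_c$, $u_j\in(0,1)$ and $\epsilon\in(0,1)$. Put $\lambda_j=m_j''(u_j)/L$ and $h_j=h_j(u_j)$. Coordinates with $|\lambda_j|=1$ have $\omega(\lambda_j)=0$ and are left unperturbed. For ease of notation, suppose there are none.

Let $M=\lfloor n^{1/5}/\log n\rfloor$, so that $Mh_j\to0$. Choose points $u_{jk}$, $1\le k\le M$, within $O(Mh_j)$ of $u_j$, such that for each $j$ the functions

$$
\phi_{jk}(t):=(1-\epsilon)Lh_j^2f_{\lambda_j}\big((t-u_{jk})/h_j\big)
$$

have disjoint supports. Put $m_\xi(\mathbf x)=m(\mathbf x)+\sum_{j,k}\xi_{jk}\phi_{jk}(x_j)$. As in (A.1), $m_\xi\in\mathcal F$ for large $n$ when all $\xi_{jk}\in\{0,1\}$. If $m=0$, this also holds when all $\xi_{jk}\in\{-1,1\}$. Note that

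$$
\sum_j\phi_{jk_j}(u_{jk_j})=\psi_nD,\qquad D:=(1-\epsilon)\sum_jc_j(u_j)\,\omega(\lambda_j).
$$

Condition on covariates in $E_n$, and let $\mathbf F$ be the $n\times dM$ matrix with entries $\phi_{jk}(X_{ij})$. By (2.5) and (B.1), the diagonal entries of $\sigma^{-2}\mathbf F^\top\mathbf F$ are $\{\frac25(1-\epsilon)^2+o(1)\}\log n$. By (2.6), the off-diagonal entries are $O(h_1\log n)$, so their absolute row sums are $o(\log n)$. Hence, for large $n$,

$$
\mathbf F^\top\mathbf F\preceq\sigma^2a^2\,\mathrm{Id},\qquad a^2:=2(1-\epsilon)\log M .
$$

Let $Z_{jk}\sim N(a\xi_{jk},1)$ be independent. The response vector has the law of $(m(\mathbf X_i))_i+\mathbf FZ/a+W$, where $W\sim N(0,\sigma^2\mathrm{Id}-\mathbf F\mathbf F^\top/a^2)$ is independent of $Z$. So we may treat $\hat m$ as a randomized function of $Z$.

*Step 2: the trade-off.* For each $j$ independently, let exactly one $\xi_{jk}$ equal 1, with $k$ uniform, and let the others be 0. The likelihood ratio of this mixture against $\xi=0$ is

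$$
\prod_j\Big(M^{-1}\sum_ke^{aZ_{jk}-a^2/2}\Big).
$$

Truncate each summand to the event $Z_{jk}\le a+\sqrt a$. Under $\xi=0$, the removed part of each factor has mean $1-\Phi(\sqrt a)\to0$. The remaining part has variance at most $M^{-1}e^{a^2/2+a^{3/2}}\to0$. The independent factors therefore tend to 1 in $L^1$, and the total variation distance between the mixture and $P_m$ tends to zero.

Suppose $r>\mathcal R(\hat m,m)$, $R>\mathcal R(\hat m,\mathcal F)$ and $r+R<D$. The event $\{\|\hat m-m\|_\infty\le r\psi_n\}$ has probability tending to one under $P_m$. Since $\|m_\xi-m\|_\infty\ge\psi_nD$, its probability under the mixture tends to zero, which is a contradiction.

Now let $\epsilon\to0$, optimize over the $u_j$, and repeat the argument with signs changed. This gives the second assertion.

*Step 3: the minimax bound.* Take $m=0$ and let the $\xi_{jk}$ be independent random signs. They remain independent given $Z$. If $|Z_{jk}|\le1/a$, both values of $\xi_{jk}$ have posterior probability at least $(1+e^2)^{-1}$.

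The probability of $|Z_{jk}|\le1/a$ is at least a constant times $M^{-(1-\epsilon)}/a$. So, with probability tending to one, each $j$ has such an index $k_j$. At the point $(u_{1k_1},\ldots,u_{dk_d})$, the function $m_\xi$ then takes each of the values $\pm\psi_nD$ with posterior probability at least $(1+e^2)^{-d}$. Hence $\mathcal R(\hat m,\mathcal F)\ge D$. Letting $\epsilon\to0$ and optimizing over the $u_j$ gives $\mathcal R(\hat m,\mathcal F)\ge R_0$. ∎

### B.2. Proof of Theorem 4

Below, "with high probability" means with probability tending to one uniformly over $\mathcal F$. The constant $C$ depends only on $d$ and $\max_j\|c_j\|_\infty$.

*Step 1: preliminary estimators.* Fix $\eta>0$ and take $\Lambda$ from Proposition 2(iii). Put $\bar\omega=\min_{\mu\in\Lambda}\ell_\mu$ and $C_\Lambda=1+\max_{\mu\in\Lambda}|\int y_\mu|$. Then $\bar\omega$ is $C_\Lambda$-Lipschitz.

Let $K_{\rm E}$ be the Epanechnikov kernel. For a large constant $A$, put

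$$
K^{(1)}=A^{-1}K_{\lambda_*}(\cdot/A),\qquad K^{(2)}=A^{-1}K_{\rm E}(\cdot/A).
$$

Both have $L^2$ norm $O(A^{-1/2})$. Moreover, $\int y_{K^{(1)}}=0$ and $\int y_{K^{(2)}}=A^2/10$.

We estimate each component on the grid $\{k/\lceil n^{1/5}\rceil\}\cap[0,1]$ and interpolate linearly. Interpolation adds an error $O(n^{-2/5})=o(\psi_n)$, so it suffices to bound the error on the product grid.

Call a grid point $u$ *interior* for coordinate $j$ if the windows of $K^{(1)}$, $K^{(2)}$ and $K_\mu$, $\mu\in\Lambda$, with bandwidth $h_j(u)$ all lie in $[0,1]$. There are $O(\log n)$ other points. At those points we always estimate $m_j$ by Proposition 3, with bandwidth $n^{-1/5}$ and the kernel $(4-6t)1_{[0,1]}(t)$ or its reflection. The maximal error there is $O_p(n^{-2/5}\sqrt{\log\log n})=o_p(\psi_n)$, uniformly on $\mathcal F$. The error of $\check m_0$ is also $o_p(\psi_n)$.

At an interior point, write $\hat m_j^K=\hat m_j(u;K,h_j(u))$ and $\delta_j=\psi_nc_j(u)$, suppressing $u$. By Proposition 3, (2.4) and (B.1), uniformly on $E_n$,

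$$
\frac{\hat m_j^K-m_j}{\delta_j}=\beta_j^K+\|K\|_2Z_j^K+o(1),\qquad \beta_j^K:=\frac1L\int y_K(t)\,m_j''(u+h_j(u)t)\,dt. \tag{B.2}
$$

Here $|\beta_j^K|\le\|y_K\|_1$, and $Z_j^K$ is conditionally centred normal with variance $\{5/2+o(1)\}/\log n$. There are $O(n^{1/5})$ such variables. Consequently, uniformly on $\mathcal F$,

$$
\max|Z_j^K(u)|\le1+o_p(1),\qquad Z_j^K(u)=o_p(1)\ \text{ at any nonrandom }u. \tag{B.3}
$$

Let $\Pi$ denote projection onto $[-1,1]$. Define the pilots

$$
\tilde m_j=\hat m_j^{K^{(1)}},\qquad \tilde\lambda_j=\Pi\Big[\frac{10\,(\hat m_j^{K^{(2)}}-\hat m_j^{K^{(1)}})}{A^2\delta_j}\Big],
$$

and the nonrandom quantities

$$
e_j=-\beta_j^{K^{(1)}},\qquad \bar\lambda_j=\Pi\big[10A^{-2}(\beta_j^{K^{(2)}}-\beta_j^{K^{(1)}})\big].
$$

By (B.2) and (B.3), we can fix $A$ so that, with high probability, at all interior points,

$$
\big|(m_j-\tilde m_j)/\delta_j-e_j\big|\le\eta,\qquad C_\Lambda|\tilde\lambda_j-\bar\lambda_j|\le\eta. \tag{B.4}
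$$

*Step 2: the test.* Put $D_j^\mu=(\hat m_j^{K_\mu}-\tilde m_j)/\delta_j-\tilde\lambda_j\int y_\mu$. Accept if

$$
|D_j^\mu(u)|\le\|K_\mu\|_2+4\eta\quad\text{for all }j,\ \mu\in\Lambda\text{ and interior }u.
$$

By (B.2) and (B.4), with high probability and for all these indices,

$$
\Big|D_j^\mu-\beta_j^{K_\mu}-e_j+\bar\lambda_j\int y_\mu-\|K_\mu\|_2Z_j^{K_\mu}\Big|\le3\eta. \tag{B.5}
$$

We claim that, with high probability, acceptance implies

$$
-\bar\omega(-\tilde\lambda_j)-10\eta\le\frac{m_j-\tilde m_j}{\delta_j}\le\bar\omega(\tilde\lambda_j)+10\eta\quad\text{at all interior points.} \tag{B.6}
$$

Let $u^*$ maximize $e_j-\bar\omega(\bar\lambda_j)$ over the interior points. Choose $\mu\in\Lambda$ with $\ell_\mu(\bar\lambda_j(u^*))=\bar\omega(\bar\lambda_j(u^*))$. Both $u^*$ and $\mu$ are nonrandom, so the noise term in (B.5) is $o_p(1)$ at $u^*$. With high probability, acceptance then gives, at $u^*$,

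$$
e_j\le\|K_\mu\|_2+\|y_\mu\|_1+\bar\lambda_j\int y_\mu+8\eta=\bar\omega(\bar\lambda_j)+8\eta .
$$

By the choice of $u^*$, the inequality $e_j\le\bar\omega(\bar\lambda_j)+8\eta$ holds at every interior point. Together with (B.4), this proves the upper bound in (B.6). The lower bound follows in the same way from a maximizer of $-e_j-\bar\omega(-\bar\lambda_j)$.

*Step 3: the estimator.* If the test rejects, use $\hat m=\check m_0+\sum_j\hat m_j^{K_0}$. Since $\|K_0\|_2+\|y_0\|_1=\omega(0)$, (B.2) and (B.3) bound the error of this function by $(R_0+\eta)\psi_n$ with high probability.

If the test accepts, put $U_j=c_j\bar\omega(\tilde\lambda_j)$ and $V_j=c_j\bar\omega(-\tilde\lambda_j)$ at interior points, and $U_j=V_j=0$ at the others. Since $\bar\omega\le\ell_0$, we have $U_j+V_j\le2c_j\omega(0)$. Hence $\sum_j\max(U_j+V_j)\le2R_0\le2R$. Take the additive function $s$ given by Lemma 1 in Appendix C, and use

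$$
\hat m=\check m_0+\sum_j\tilde m_j+\psi_ns .
$$

By (B.6) and the lemma, with high probability the error on acceptance is at most $(R+C\eta)\psi_n$. Combining the two cases gives $\mathcal R(\hat m,\mathcal F)\le R+C\eta$.

*Step 4: a smooth truth.* Let $m\in\mathcal F_c$ and $\lambda_j(u)=m_j''(u)/L$. Then $\beta_j^K=\lambda_j\int y_K+o(1)$ uniformly in $u$. Hence $e_j=o(1)$ and $\bar\lambda_j=\lambda_j+o(1)$. By (B.3) and (B.5), the test accepts with probability tending to one.

By (B.4), also $|\tilde m_j-m_j|\le2\eta\delta_j$ and $\bar\omega(\pm\tilde\lambda_j)\le\omega(\pm\lambda_j)+3\eta$ with probability tending to one. Lemma 1 then gives $|s|\le(\Omega(m)-R)_++C\eta$. Therefore

$$
P_m\big(\|\hat m-m\|_\infty>\{(\Omega(m)-R)_++C\eta\}\psi_n\big)\to0. \tag{B.7}
$$

Replacing $\eta$ by $\eta/C$ proves (i).

For (ii), the $o(1)$ terms in Step 4 are uniform over $\mathcal G$ by equicontinuity, and so is (B.7). For $\eta=1/k$, choose $n_k$ so that, for all $n\ge n_k$, the exceptional probabilities in Step 3 and (B.7) are at most $1/k$, uniformly over $\mathcal F$ and $\mathcal G$ respectively. Take $n_k$ increasing, and use the estimator with $\eta=1/k$ for $n_k\le n<n_{k+1}$. This gives the upper bounds in (ii). Equality follows from Theorem 3. ∎

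## Appendix C: Further technical details

### C.1. An additive shift

**Lemma 1.** *Let $U_j,V_j$ be real functions on finite sets, with $\sum_j\max(U_j+V_j)\le2R$. Put $U(\mathbf x)=\sum_jU_j(x_j)$ and $V(\mathbf x)=\sum_jV_j(x_j)$, and denote maxima by bars. There is an additive function $s$ with*

$$
U-R\le s\le R-V,\qquad |s|\le(\max\{\bar U,\bar V\}-R)_+ .
$$

*Proof.* Let $S_j=\max(U_j+V_j)$ and $a=(\bar U+\bar V-2R)_+$. By the hypothesis, we can write $a=\sum_ja_j$ with $0\le a_j\le\bar U_j+\bar V_j-S_j$. Put $s_j=(U_j-\bar U_j+a_j)_+$. Then

$$
0\le s_j\le a_j,\qquad U_j-s_j\le\bar U_j-a_j,\qquad V_j+s_j\le\bar V_j .
$$

Let $t$ be the point of the nonempty interval $[\bar V-R,\,R-\bar U+a]$ nearest to zero, and put $s=\sum_js_j-t$. The first pair of inequalities follows.

If $a>0$, then $t=\bar V-R$ and $R-\bar V\le s\le\bar U-R$. If $a=0$, then $|s|=|t|=\max\{0,\bar U-R,\bar V-R\}$. This proves the last inequality. ∎

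### C.2. Proofs of Propositions 1 and 2

*Step 1: one arc.* For $z\in(0,1)$, put $\rho=(1-z)^2/3$, $\gamma=(1+z+z^2)/3$ and $J(z)=(8+z^3)/18$. On $[-1,\rho]$, define

$$
F_z(t)=\frac{1-z^3}{18}-\frac{t^2}2,\qquad Q_z(t)=\frac{(t+1)(\rho-t)\{t^2-(1-\rho)t+\gamma^2\}}{24}.
$$

Expanding gives

$$
Q_z''=F_z,\qquad Q_z(0)=\frac{F_z(0)^2}2,\qquad Q_z'(0)=-\frac{8+20z^3-z^6}{648}. \tag{C.1}
$$

The function $Q_z$ vanishes at the endpoints. It is positive between them because $0<1-\rho<2\gamma$. The slope $F_z'$ equals $1$ at the left endpoint and $-\rho$ at the right one. The ratio $F_z/(F_z')^2$ equals $-J(z)$ and $H(z)J(z)$ at these points, respectively.

*Step 2: joining arcs.* Let $z,\zeta,\lambda$ satisfy (2.2), and put $\alpha_\pm=1\pm\lambda$. A concave or convex arc with entry speed $\nu>0$ is, respectively, a translate of

$$
(f,y)=\Big(\frac{\nu^2}{\alpha_+}F_z\Big(\frac{\alpha_+t}\nu\Big),\ \frac{\nu^4}{\alpha_+^3}Q_z\Big(\frac{\alpha_+t}\nu\Big)\Big)\quad\text{or}\quad
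(f,y)=-\Big(\frac{\nu^2}{\alpha_-}F_\zeta\Big(\frac{\alpha_-t}\nu\Big),\ \frac{\nu^4}{\alpha_-^3}Q_\zeta\Big(\frac{\alpha_-t}\nu\Big)\Big).
$$

Inside each arc, $y''=f$ and $\lambda+f''=-\mathrm{sign}(y)$. The quantity $f^2/2-y'f'+yf''$ has derivative zero there. By (C.1) it vanishes at the vertex, so it vanishes throughout the arc.

Start at $t=0$ from the vertex of a concave arc. Then alternate convex and concave arcs, taking each entry speed equal to $|f'|$ at the preceding exit. This makes $f'$ continuous. By Step 1, $f$ is continuous precisely when

$$
H(z)J(z)/\alpha_+=J(\zeta)/\alpha_-,\qquad H(\zeta)J(\zeta)/\alpha_-=J(z)/\alpha_+ .
$$

These equations are equivalent to (2.2). At each junction, $y=0$ and $y'=f^2/(2f')$ from both sides, so $y$ is continuously differentiable.

The speed falls by a factor of at least 3 on each arc. The arcs therefore have finite total length, and $f,f',y,y'$ tend to zero at the end. Extend $f$ and $y$ by zero, and then to even functions. Choose the speed $\nu$ of the first arc so that $\|f\|_2=1$, and call the result $f_\lambda$. By (C.1),

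$$
f_\lambda(0)=\frac{\nu^2(1-z^3)}{18\alpha_+},\qquad \int f_\lambda=-2y'(0+)=\frac{\nu^3(8+20z^3-z^6)}{324\,\alpha_+^2}>0. \tag{C.2}
$$

Integrating $y''=f$ twice shows that $y=(\int f_\lambda)\,y_\lambda$.

*Step 3: optimality.* For any $F$ with $|\lambda+F''|\le1$, (2.4) gives

$$
F(0)=\int K_\mu F-\int y_\mu(\lambda+F'')+\lambda\int y_\mu\le\|K_\mu\|_2\|F\|_2+\|y_\mu\|_1+\lambda\int y_\mu. \tag{C.3}
$$

Equality holds for $\lambda=\mu$ and $F=f_\mu$. Hence $\ell_\mu\ge\omega$ and $\ell_\mu(\mu)=f_\mu(0)=\omega(\mu)$. In particular, $\omega$ is concave on $(-1,1)$.

Next apply (C.3) with $\lambda=\mu$ to $F=s^2f_\mu(\cdot/s)$. This gives $s^2\omega(\mu)\le s^{5/2}\|K_\mu\|_2+\text{const}$ for all $s>0$, with equality at $s=1$. Differentiating at $s=1$ yields $\|K_\mu\|_2=4\omega(\mu)/5$.

Since $\|K_\lambda\|_2=1/\int f_\lambda$, we get $f_\lambda(0)\int f_\lambda=5/4$. Eliminating $\nu$ from (C.2) now gives (2.3). The formula shows that $\omega(\lambda)\to0$ as $\lambda\to\pm1$. Also $\omega(\pm1)=0$, because a convex or concave function in $L^2(\mathbb R)$ is zero. This proves Proposition 1 and Proposition 2(i).

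*Step 4: supporting lines.* For $\mu$ near $\pm1$ we have $\ell_\mu(0)\ge\omega(0)>\ell_\mu(\mu)$. So the slope $\int y_\mu$ is negative near $1$ and positive near $-1$.

The slope is continuous in $\mu$, being a uniformly convergent geometric sum of the contributions of the arcs. It therefore vanishes at some $\lambda_*$. Then $\omega\le\ell_{\lambda_*}\equiv\omega(\lambda_*)$, which proves (ii).

The signs of the slopes also give $\ell_\mu(\pm1)\le\omega(\mu)\to0$ as $\mu\to\pm1$. Thus the relatively open sets $\{\ell_\mu<\omega+\eta\}$ cover $[-1,1]$, and compactness gives (iii). ∎

### C.3. Proof of Proposition 3

*Step 1: a series estimator.* Let $N=\lceil n^{1/4}\rceil$. Let $\mathcal S$ be the space of additive functions whose components are linear on each of $N$ equal subintervals, without continuity constraints. Let $\check m=\check m_0+\sum_k\check m_k$, with $\int\check m_k=0$, be the least squares fit in $\mathcal S$.

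Take a basis vector $\boldsymbol\varphi$ of $\mathcal S$ that is orthonormal for Lebesgue measure. Then $\|\boldsymbol\varphi(\mathbf x)\|^2\le1+4dN$. The population Gram matrix is at least $(\inf p)\,\mathrm{Id}$. The expected squared Frobenius distance between it and the empirical Gram matrix is $O(N^2/n)=o(1)$. We may therefore include in $E_n$ the event that the empirical Gram matrix is at least $\frac12(\inf p)\,\mathrm{Id}$.

The Lebesgue projection $m^N$ of $m$ onto $\mathcal S$ approximates each component uniformly to within $O(N^{-2})=O(n^{-1/2})$. On $E_n$, the coefficient vector of $\check m-m^N$ consequently has conditional mean of norm $O(n^{-1/2})$, and conditional covariance of operator norm $O(n^{-1})$. This proves (i).

*Step 2: the weights.* Put $t_i=(X_{ij}-u)/h$ and

$$
w_i=\frac{K(t_i)+(a_0+a_1t_i)1_I(t_i)}{nhp_j(u)} .
$$

By (2.5), there are $a_0,a_1=o(1)$ such that $\sum_iw_i=1$ and $\sum_iw_it_i=0$. Define

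$$
\hat m_j(u;K,h)=\sum_iw_i\Big\{Y_i-\check m_0-\sum_{k\ne j}\check m_k(X_{ik})\Big\}.
$$

First consider the oracle version $\sum_iw_i\{m_j(X_{ij})+\varepsilon_i\}$. The function $h^{-2}\{m_j(u+ht)-m_j(u)-htm_j'(u)\}$ is bounded and Lipschitz on $I$, uniformly over $\mathcal F$. Hence (2.5) shows that the oracle version has the mean and variance stated in (ii). By (2.6), two oracle versions for different coordinates, with bandwidths of order $n^{-1/5}$, have covariance $O(n^{-1})$.

*Step 3: the other components.* By (2.6), for $k\ne j$, the sum of $|w_i|$ over the observations with $X_{ik}$ in any one subinterval is $O(1/N)$. On such a subinterval, the maximum modulus of a linear function is at most a constant times $N$ times its $L^1$ norm. Therefore

$$
G\mapsto\sum_iw_i\Big\{G_0+\sum_{k\ne j}G_k(X_{ik})\Big\}
$$

is a linear functional on $\mathcal S$ with uniformly bounded norm.

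By Step 1, the difference between $\hat m_j(u;K,h)$ and its oracle version has conditional mean and standard deviation $O(n^{-1/2})$. This is $o(h^2)$ and $o((nh)^{-1/2})$, which proves (ii) and (iii). ∎
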